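\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eop}{\;\rule{2mm}{2mm}\par\bigskip}

\title{A Short Proof of the Tail Bound for\\ Randomized Game Tree Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tail bound of Ali Khan and Neininger for Snir's
randomized game tree evaluation algorithm. On the worst case input of length
$n$, the cost, centered and divided by $n^\alpha$ with $\alpha\doteq 0.754$,
has both tails bounded by $\exp(-L_\kappa t^\kappa)$ for all $t>0$ and
$1<\kappa<1/(1-\alpha)$. The proof bounds the logarithm of the moment
generating function by a scalar linear recurrence. For $\kappa\ge2$ our
explicit $L_\kappa$ improves the earlier value. For $\kappa<2$, where the
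earlier argument has a gap, we obtain the bound with the smaller constant
$L_\kappa=1-1/\kappa$. With other constants and the corresponding $\alpha$,
the method also covers all inputs, $m$-ary trees and the endpoint
$\kappa=1/(1-\alpha)$.
\end{abstract}

\section{Introduction}
This note is about large deviations for the game tree evaluation algorithm of
Snir (1985). Consider a complete binary tree with $n=2^{2k}$ external nodes,
$k\ge1$, which hold an input $v\in\{0,1\}^n$. An internal node computes the
$\wedge$ of its children if its depth is even, and their $\vee$ if its depth is
odd. The root has depth $0$. To evaluate an internal node, the algorithm picks a
child by a fair coin toss and evaluates it recursively. It turns to the other
child only if the first one does not settle the value of the node. The cost
$C(v)$ is the number of external nodes read while evaluating the root.

Throughout we write
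\[
\rho=\frac{1+\sqrt{33}}{4},\qquad \alpha=\log_2\rho\doteq0.754,
\qquad\mbox{so that}\quad \rho^2=2+\frac{\rho}{2}.
\]
Saks and Wigderson (1986) found that the largest expected cost has order
$n^\alpha$; see Motwani and Raghavan (1995, Chapter 2) for background. Karp and
Zhang (1995) obtained subgaussian tails for regular inputs from a $2$-type
branching process and Azuma's inequality. Ali Khan and Neininger (2004)
constructed an input $v^\star$ whose cost is stochastically largest. Their main
result, Theorem 3.6 of that paper, bounds both tails of
$(C(v^\star)-\E C(v^\star))/n^\alpha$ by $\exp(-Lt^\kappa)$ for every
$1<\kappa<1/(1-\alpha)\doteq4.06$. They couple two costs into a random vector,
whose recursion has random matrices as coefficients. Its moment generating
function is estimated through operator norms, separately for small and for
large arguments, and a numerical evaluation shows that the two ranges overlap.
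Inductions of this kind go back to R\"osler (1991). R\"uschendorf and Schopp
(2007) developed them for general additive recursions.

We prove the same theorem without the coupling, the matrices and the two
ranges. The point is that multiplying a cost $X$ by an independent fair bit
raises the logarithm of its centered moment generating function at $s$ by at
most $\log\cosh(s\,\E X/2)$. This logarithm therefore obeys a linear recursive
inequality, which is solved in the same way as the one for the mean.

Several ingredients are taken from earlier work. The plan of proving a bound
$\exp(\mathrm{const}\,|s|^q)$ by induction and applying Chernoff's technique is
that of Ali Khan and Neininger. The recurrence for the means is that of Saks and
Wigderson. Estimates by $\cosh$ underlie the inequalities of Hoeffding (1963)
and Azuma (1967), and it is well known that martingale increments with bounds
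in $\ell^q$ or weak $\ell^q$, $1<q<2$, give tails with the conjugate exponent;
see Ledoux and Talagrand (1991, Section 1.3). The proofs below do not rely on
any of these results.

Section 2 recalls the input $v^\star$ and section 3 states the results. The
recursion is set up in section 4 and the proofs are in section 5. Section 6,
which is not needed for the main theorem, treats arbitrary inputs, $m$-ary trees
and the endpoint exponent.

\section{Worst case input}
The input $v^\star\in\{0,1\}^n$ of Ali Khan and Neininger arises from the single
digit $1$ by $k$ rounds of the substitution
\[
0\mapsto(0,0,0,1),\qquad 1\mapsto(0,1,0,1).
\]
Each block $(x_1,\ldots,x_4)$ evaluates under
$(x_1\vee x_2)\wedge(x_3\vee x_4)$ to the digit it replaces. Thus round $j$
lists the values of the nodes at depth $2j$.

As in the usual passage to NOR trees, we treat both operations at once. Call a
node, internal or external, {\em decisive} if it has value $1$ and even depth,
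or value $0$ and odd depth. Call it {\em neutral} otherwise. A child settles the
value of its parent exactly if it is decisive, and an internal node is decisive
exactly if all its children are neutral. From the two blocks we read off that,
on input $v^\star$,
\begin{itemize}
\item the root is decisive,
\item a decisive internal node has two neutral children,
\item a neutral internal node has one decisive and one neutral child.
\end{itemize}
Nothing else about $v^\star$ will be used.

\section{Results}
For $n=2^{2k}$, $k\ge1$, and $1/\alpha<q\le2$ let
\[
Y_n=\frac{C(v^\star)-\E C(v^\star)}{n^\alpha},\qquad
A_q=2^{q-1}(\rho^q-2)(\rho^q+1).
\]
The condition $q>1/\alpha$ says that $\rho^q>2$, so $A_q>0$. For the moment
generating function we have:
\begin{pro}\label{mgf}
If $1/\alpha<q\le2$, then for all $s\in\mathbb{R}$ and $n=2^{2k}$,
\[
\E\exp(sY_n)\le\exp\left(\frac{|s|^q}{qA_q}\right).
\]
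\end{pro}
From this we derive the theorem of Ali Khan and Neininger:
\begin{theo}\label{tail}
Let $1<\kappa<1/(1-\alpha)$. For all $t>0$, all $n=2^{2k}$ and either sign,
\[
\Prob(\pm Y_n>t)\le\exp(-L_\kappa t^\kappa),\qquad
L_\kappa=\begin{cases}
A_{\kappa/(\kappa-1)}^{\kappa-1}/\kappa, & \kappa\ge2,\\[1mm]
1-1/\kappa, & \kappa<2.
\end{cases}
\]
\end{theo}
For every $\kappa\ge2$ in this range, $L_\kappa$ exceeds the value given by Ali
Khan and Neininger; see the end of section 5. For example,
$L_2=(29+13\sqrt{33})/32\doteq3.24$, while their value is below $1$.

For $\kappa<2$ they use a bound $\E\exp(sY_n)\le\exp(K|s|^q)$ with $q>2$, taken
from their Proposition 3.5. Such a bound fails near $s=0$, because
$\log\E\exp(sY_n)\sim s^2\,\mathrm{Var}(Y_n)/2$ and the variance is positive. We
therefore treat $\kappa<2$ by a short additional argument. Our constant in this
range is smaller than the one printed there, about which we make no claim.

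\section{A scalar recursion}
The cost of a node is the number of external nodes read when the algorithm is
started at that node. We may toss all coins in advance, one for each internal
node. Then the costs of the two children of a node and the coin of that node are
independent.

On input $v^\star$, both children of a decisive node are evaluated. At a neutral
node the decisive child is always evaluated, and the neutral child is evaluated
exactly if it is picked first. By induction, the distribution of the cost of a
node depends only on its type and its height $h$. Write $D_h$ and $N_h$ for the
cost of a decisive and of a neutral node. Then $D_0=N_0=1$ and, for $h\ge1$,
\begin{equation}\label{rec}
D_h\stackrel{d}{=}N_{h-1}+N'_{h-1},\qquad
N_h\stackrel{d}{=}D_{h-1}+BN_{h-1}.
\end{equation}
Here $\stackrel{d}{=}$ is equality in distribution, $N'_{h-1}$ is a copy of
$N_{h-1}$, $B$ is Bernoulli$(1/2)$, and the variables on the right are
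independent. We have $C(v^\star)\stackrel{d}{=}D_{2k}$ and $n^\alpha=\rho^{2k}$.

\section{Proofs}
{\bf Proof of Proposition \ref{mgf}:}
Taking expectations in (\ref{rec}) gives, by induction,
\begin{equation}\label{mean}
\E N_h\le\rho^h,\qquad \E D_h\le2\rho^{h-1},
\end{equation}
since $\rho<2$ and $2\rho^{h-2}+\rho^{h-1}/2=\rho^h$.

Fix $s$, and for bounded $X$ put $\Lambda(X)=\log\E\exp(s(X-\E X))$. This is
additive over independent summands, and nonnegative by Jensen's inequality. If
$X$ has mean $\mu$ and is independent of $B$, then
\[
e^{\Lambda(BX)}=\tfrac12e^{-s\mu/2}+\tfrac12e^{s\mu/2}e^{\Lambda(X)}
\le e^{\Lambda(X)}\cosh(s\mu/2).
\]
Moreover $\log\cosh x\le|x|^q/q$, as one sees by integrating
$\tanh u\le\min(u,1)\le u^{q-1}$ over $[0,|x|]$. With $r=\rho^q>2$ and
$a=|s/2|^q/q$, relations (\ref{rec}) and (\ref{mean}) thus yield
\[
\Lambda(D_h)=2\Lambda(N_{h-1}),\qquad
\Lambda(N_h)\le\Lambda(D_{h-1})+\Lambda(N_{h-1})+ar^{h-1}.
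\]
Let $K=a/((r-2)(r+1))\ge0$, so that $2K+Kr+a=Kr^2$. Starting from
$\Lambda(D_0)=\Lambda(N_0)=0$, induction gives
\[
\Lambda(N_h)\le Kr^{h+1},\qquad
\Lambda(D_h)\le2Kr^h=\frac{|s\rho^h|^q}{qA_q}.
\]
Now take $h=2k$ and replace $s$ by $s/\rho^{2k}$.\eop

\noindent{\bf Proof of Theorem \ref{tail}:}
Let $Y$ be $Y_n$ or $-Y_n$, and put $p=\Prob(Y>t)$ and $q=\kappa/(\kappa-1)$.

{\it The case $\kappa\ge2$}: Here $1/\alpha<q\le2$. Markov's inequality and
Proposition \ref{mgf} with $s=(A_qt)^{\kappa-1}$ give
\[
p\le\exp\left(\frac{s^q}{qA_q}-st\right)=\exp(-st/\kappa)
=\exp(-L_\kappa t^\kappa).
\]

{\it The case $\kappa<2$}: Here $q>2$ and $L_\kappa=1/q$. We use only that
$\E Y=0$ and that $\Prob(\pm Y>x)\le e^{-\pi x^2}$ for $x>0$, which holds as
$L_2>\pi$. If $p<1/2$, then $p\le\min(e^{-1/2},e^{-\pi t^2})\le\exp(-t^\kappa/q)$,
because $t^\kappa\le\max(1,t^2)$. So let $p\ge1/2$. For $x>0$ we have
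\[
\Prob(Y<-x)\le\min(1-p,e^{-\pi x^2})\le(1-p)^{1/\kappa}e^{-\pi x^2/q}.
\]
The positive and negative parts of $Y$ have the same mean, hence
\[
\frac t2\le tp\le\E Y^+=\int_0^\infty\Prob(Y<-x)\,dx
\le(1-p)^{1/\kappa}\frac{\sqrt q}{2}.
\]
Thus $1-p\ge t^\kappa q^{-\kappa/2}\ge t^\kappa/q$, and
$p\le e^{-(1-p)}\le\exp(-t^\kappa/q)$.\eop

\noindent{\bf Comparison of the constants:}
This paragraph only justifies the comparison made in section 3. For
$\kappa\ge2$, both values of $L_\kappa$ come from optimizing Chernoff's bound. It
thus suffices to compare $1/(qA_q)$ with the constant $K_q$ in formula (4) of
Ali Khan and Neininger (2004). In their notation, let
$\beta=\sup_k\|b_n\|_{2,\infty}$ and $c=1.53$. The overlap condition by which
they choose $c$ is equivalent to $K_q\ge\beta^qc^{1-q}/(1-4/r^2)$, where
$r=\rho^q$. The first coordinate of their $b_4$ can take the value
$5/(4\rho^2)$, which is therefore a lower bound for $\beta$. Hence
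\[
K_q\ge\frac{c\,(5/(4c))^q}{r^2-4},\qquad
\frac{1}{qA_qK_q}\le\frac{2}{cq}\Big(\frac{2c}{5}\Big)^q\,\frac{r+2}{r+1}
\le\frac{16}{15q}<1.
\]
For $q=2$ the first inequality gives $K_2>1/4$, so their prefactor $1/(4K_2)$
is below $1$.

\section{Arbitrary inputs and $\mathbf{m}$-ary trees}
On a complete $m$-ary tree with $n=m^{2k}$ external nodes, the algorithm
evaluates the children of each node in an independent, uniformly random order
and stops at the first decisive one. Let $\rho_m$ be the positive solution of
$\rho_m^2=m+(m-1)\rho_m/2$, and put $\alpha_m=\log_m\rho_m$ and
$\kappa_m=1/(1-\alpha_m)$. Then $\sqrt m<\rho_m<m$, so $1/2<\alpha_m<1$, and
$\alpha_2=\alpha$. If we keep $\log\cosh$ in the recursion instead of bounding it
by a power, we also reach the endpoint:
\begin{theo}\label{mary}
Let $m\ge2$ and $1<\kappa\le\kappa_m$. There is an $L>0$, depending only on $m$
and $\kappa$, such that for all $n=m^{2k}$, $v\in\{0,1\}^n$, $t>0$ and either
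sign,
\[
\Prob\left(\pm\frac{C(v)-\E C(v)}{n^{\alpha_m}}>t\right)\le\exp(-Lt^\kappa).
\]
\end{theo}
{\bf Proof:}
At height $h$ the expected cost is at most $\rho_m^h$ for a neutral node and at
most $m\rho_m^{h-1}$ for a decisive node. This follows by induction as in
(\ref{mean}). Indeed, a decisive node has $m$ neutral children. At a neutral node
exactly one decisive child is evaluated, and each of the at most $m-1$ neutral
children is evaluated with probability at most $1/2$.

The cost of a node of height $h\ge1$ is $X=\sum_{i\in I}X_i$, where the costs
$X_1,\ldots,X_m$ of its children and the set $I$ of evaluated children are
independent. The variable $T=\sum_{i\in I}\E X_i$ satisfies
$0\le T\le m^2\rho_m^{h-2}\le m\rho_m^h$. Bounding $x\mapsto e^{sx}$ by its chord
over $[-m\rho_m^h,m\rho_m^h]$ gives $\Lambda(T)\le\log\cosh(sm\rho_m^h)$.
Conditioning on $I$ and using $\Lambda(X_i)\ge0$, we obtain
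\[
\Lambda(X)=\log\E\exp\Big(s(T-\E T)+\sum_{i\in I}\Lambda(X_i)\Big)
\le\log\cosh(sm\rho_m^h)+\sum_{i=1}^m\Lambda(X_i).
\]
We iterate this over the tree, which has $m^d$ nodes at depth $d$. For
$Y=(C(v)-\E C(v))/n^{\alpha_m}$ the result is
\begin{equation}\label{sum}
\log\E e^{sY}\le\sum_{d\ge0}m^d\log\cosh(sm\rho_m^{-d}).
\end{equation}
The interval $(m^{d-1},m^d]$ has length at least $m^d/2$, and
$\rho_m^{-d}\le x^{-\alpha_m}$ for $x$ in it. So the sum in (\ref{sum}) is at most
\[
2\int_0^\infty\log\cosh(smx^{-\alpha_m})\,dx
=2|sm|^{1/\alpha_m}\int_0^\infty\log\cosh(x^{-\alpha_m})\,dx.
\]
The last integral is finite, since its integrand is at most
$\min(x^{-\alpha_m},x^{-2\alpha_m})$. The sum in (\ref{sum}) is also at most
$s^2m^2\sum_{d\ge0}(m/\rho_m^2)^d$, where the series converges.

Chernoff's bound, applied as in section 5 with $q=1/\alpha_m$ and $q=2$, now
proves the assertion for $\kappa=\kappa_m$ and $\kappa=2$. For the exponents in
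between, use $t^\kappa\le\max(t^2,t^{\kappa_m})$. For $\kappa<2$, note that a
positive multiple of $Y$, with a factor depending only on $m$, has both tails
bounded by $e^{-\pi x^2}$. The second case in the proof of Theorem \ref{tail}
applies to this multiple.\eop

For $m=2$ no larger exponent is possible uniformly in $n$ and $t$. On input
$v^\star$, with probability at least $2^{-n}$, every neutral internal node picks
its neutral child first. Then all $n$ external nodes are read, and (\ref{mean})
gives $Y_n>n^{1-\alpha}/2$ for large $n$. A bound $\exp(-Lt^\kappa)$ therefore
forces $\kappa(1-\alpha)\le1$.

The endpoint is the exponent that the theory of single type Galton-Watson
processes with bounded offspring leads one to expect. For the right tails of
those processes see Harris (1948), Biggins and Bingham (1993) and Karp and Zhang
(1995), and the account in Fernley and Jacob (2023).

\end{document}
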